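# A note on the number of examples needed to learn log n-decision lists

Claude

*Autonomous unpublished manuscript*

**Abstract**

For every rational $c>0$, we show that decision lists whose terms have Kolmogorov complexity at most $c\log n$, given the number $n$ of variables, can be learned to constant error under the universal distribution in polynomial time from $O(n^c)$ examples. Assuming local pseudorandom generators of polynomial stretch secure against polynomial-size circuits, we prove that this is optimal up to a constant factor when the error is a small enough constant. The lower bound holds for short DNF formulas that can be learned from $O(\log n)$ examples when time is unbounded. Under the same assumption, decision lists with terms of complexity at most $k(n)$ are simple pac-learnable if and only if $k(n)=O(\log n)$.

## 1 Introduction

In the simple pac-learning model of Li and Vitányi [14], examples are drawn, and errors are measured, according to the universal distribution $\mathbf m$. A string of Kolmogorov complexity $k$ appears about once in $2^k$ draws. A learner can therefore find the easily described parts of its target by waiting for them. We ask whether an efficient learner can do any better than wait.

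A decision list over $n$ Boolean variables is a sequence of terms, each formed by a monomial and a bit, the last monomial being the constant 1. Its value on an assignment is the bit of the first term whose monomial is satisfied [17]. DNF formulas are a special case. Let $\mathcal D_c$ be the class of lists whose terms have complexity at most $c\log n$.

Castro [5] proved that each $\mathcal D_c$ is simple pac-learnable, answering a question in [14]. For error $\epsilon$, his algorithm draws $n^{c+2}/\epsilon$ examples, forms $O(n^{2c+4}/\epsilon^2)$ candidate terms, and uses further examples to order them. Castro and Balcázar [6] extended the method to a class they call simple decision lists. If the universal distribution is conditioned on the target, all DNF formulas become learnable [11]. The two models are compared in [7].

We know of no earlier result showing that the logarithmic bound, or a sample growing like $n^c$, is needed for short lists. The hardness theorems for DNF in Valiant's model, such as [9] and [22], do not show it. Their targets encode random keys, and their learners see only examples from the hard distribution. A sample from $\mathbf m$ also shows the target's value on simple points, and it carries uncomputable information about simple targets.

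We will prove three results. The first two are unconditional.

1. The class $\mathcal D_c$ is learnable in polynomial time from $O(n^c\epsilon^{-1}\log(2/\epsilon))$ examples (theorem 3.2).
2. Suppose a time-bounded learner uses $N$ examples and learns the $t$-term lists with terms of complexity at most $\log N+3\log(t/\epsilon)+O(1)$. Then it learns all $t$-term lists, with $3\epsilon$ in place of $\epsilon$ (theorem 4.2).
3. Assume local pseudorandom generators (assumption 2.3). Then $\mathcal D_c$ contains one sequence of short DNF formulas on which every polynomial-time algorithm using $o(n^c)$ examples fails, with probability $1-o(1)$, to reach a certain constant error (theorem 4.4).

Under the assumption, these results determine the number of examples up to a constant factor. They also show that $O(\log n)$ in Castro's theorem cannot be replaced by any larger order of growth (theorem 4.5). The lower bounds allow arbitrary circuits as hypotheses.

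## 2 Preliminaries

Our reference for Kolmogorov complexity is [16]. Logarithms are binary, and $K(x|n)$ is prefix complexity given $n$. We condition both complexity and the universal distribution on $n$. This changes complexities by $O(\log n)$, so it does not change the union of the classes $\mathcal D_c$. Some convention must be fixed in order to speak of the exact exponent.

An *enumerable semimeasure* is a function $P(x|n)$, for $x\in\{0,1\}^n$, such that $\sum_xP(x|n)\le1$ and $P$ is the limit of a computable nondecreasing sequence of nonnegative rational approximations. We fix a universal one, $U$: for every such $P$ there is an integer $\kappa\geq 1$, independent of $n$, with $\kappa U\ge P$. The universal distribution on $\{0,1\}^n$ is
$$\mathbf m(x)=U(x|n)/Z_n,\qquad Z_n=\sum_xU(x|n).$$
Since $U$ dominates the uniform distribution, there is an integer $\zeta$ with $1/\zeta\le Z_n\le1$ for all $n$. Hence
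$$U(x|n)\le\mathbf m(x)\le\zeta\,U(x|n).\tag{1}$$

A monomial is written as a string of $2n$ bits, one for each literal. The complexity of a term is the complexity of its monomial, given $n$.

**Definition 2.1** For a function $k$, the class $\mathcal D[k]$ consists of the decision lists over $n$ variables, for any $n$, whose terms have complexity at most $k(n)$. We put $\mathcal D_c=\mathcal D[c\log n]$.

Throughout, $c$ is a positive rational and $M=\lceil n^c\rceil$. Hidden constants may depend on $c$ and $U$. We denote by $W_n$ the set of monomials of complexity at most $c\log n$. It can be enumerated given $n$, and $|W_n|\le M$ by Kraft's inequality.

A *learner* is a probabilistic algorithm that receives $n$, a bound $t$ on the number of terms of the target $f$, and $\epsilon\in\{1/2,1/3,\dots\}$. It draws independent examples from $\mathbf m$, labeled by $f$, and outputs a circuit $h$.

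**Definition 2.2** A learner *$\delta$-learns* $f$ if $\mathrm{Prob}(\mathbf m(h\ne f)<\delta)>1-\delta$. A class of decision lists is *simple pac-learnable* if some learner runs in time polynomial in $n$, $t$ and $1/\epsilon$, and $\epsilon$-learns every member with at most $t$ terms.

Our algorithm will output a decision list. As in [5], the terms of that list need not have low complexity.

The distance between two distributions is the largest difference between the probabilities they give to an event. If the source of examples is replaced by one at distance $\eta$, the output distribution of an algorithm that draws at most $N$ examples moves by at most $N\eta$.

We use two Chernoff bounds for a sum $X$ of independent indicators. If $\mathrm EX\le\mu$ then $\mathrm{Prob}(X\ge2\mu)\le e^{-\mu/3}$. If $\mathrm EX=\mu$ then $\mathrm{Prob}(X\le\mu/2)\le e^{-\mu/8}$.

The following assumption is standard in cryptography (see [13], and [9] for a variant used in learning). We need it only from lemma 4.3 on.

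**Assumption 2.3** There are a constant $d$ and maps $\Gamma_\lambda:\{0,1\}^\lambda\to\{0,1\}^{\lambda^2}$ such that each output bit depends on at most $d$ input bits, and every family of polynomial-size circuits has advantage $\lambda^{-\omega(1)}$ in distinguishing $\Gamma_\lambda(y)$, for uniform $y$, from a uniform string.

Output length $\lambda^{1+\delta}$, for any fixed $\delta>0$, would suffice, since such a generator can be composed with itself a constant number of times.

We may also suppose that $\Gamma_\lambda$ is computable from $\lambda$. Define the security of a map as the largest $s$ such that no circuit of size at most $s$ has advantage above $1/s$. The assumption says that security grows faster than every polynomial. A most secure map of locality $d$ can be found by exhaustive search.

## 3 Learning from $O(n^c)$ examples

As in [5], we first obtain candidate monomials and then order them. Waiting separately for each member of $W_n$ is a coupon collector's process, for which the union bound asks for order $M\log M$ draws. To save the logarithm, we use the fact that $\mathbf m$ also dominates a semimeasure that transmits $W_n$ in an error-correcting code.

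There are two difficulties. The encoder never knows that the enumeration of $W_n$ has ended, so every prefix of its message must be decodable. Also, the rest of $\mathbf m$ acts as noise, which may concentrate on one part of the message. The encoder handles this by watching the enumeration of $U$ and moving away from the noise.

Let $n$ be large, and put
$$b=8\lceil\log M\rceil,\qquad B=\lceil 8M/b\rceil .$$
Then $B\le M$ and $Bb\le16M$. Let $F$ be the field with $2^{\lceil n/4\rceil}$ elements, which can be constructed in polynomial time [20]. After padding, a monomial is a sequence of 8 symbols of $F$.

Enumerating $W_n$ without repetitions gives a stream of at most $8M$ symbols. We cut it into at most $B$ *blocks*. All of them have $b$ symbols, and are called *full*, except possibly the last. For a block $s_1,\dots,s_r$ and $j\le r$, let
$$p_j(z)=s_1+s_2z+\dots+s_jz^{j-1}.$$

A *packet* is a tuple $(a,j,z,v)$ with $1\le a\le2B$, $1\le j\le b$ and $z,v\in F$. We call $j$ its *index*. A packet takes $n/2+O(\log n)$ bits, and we pad it with zeros to make it an example. *Channel* $a$ is the set of packets with first component $a$.

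Put $w_j=1/(4Bb)$ for $j<b$, and $w_b=1/(4B)$. The following process defines a function $P$. It is used only in the analysis.

```
process Encode(n)
P := 0
repeat forever
    Advance the enumerations of W_n and U(.|n) by one step
    Declare spoiled each channel whose current U-mass exceeds 1/B
    for each nonempty block do
        if it has no channel, or its channel is spoiled, then
            give it the first channel never given before
        Let a be its channel and r its current length
        for all j = 1,...,r and all z in F do
            P((a, j, z, p_j(z)) | n) := w_j / |F|
        endfor
    endfor
endrepeat
```

Fewer than $B$ channels are ever spoiled. Each assignment of a channel is either the first for its block, or is caused by a spoiled channel that is never used again. So the $2B$ channels suffice, and each block eventually stays in a *final channel*, which is never spoiled. By (1), a final channel has probability at most $\zeta/B$ under $\mathbf m$.

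A channel serves at most one block, and receives $P$-mass at most $\sum_jw_j\le1/(2B)$. Thus $P$, taken to be zero for small $n$, is an enumerable semimeasure. Fix an integer $\kappa$ with $\mathbf m\ge P/\kappa$ for all $n$, and put
$$\rho=8\kappa\zeta,\qquad L=8\rho,\qquad N_1=4\kappa LBb=O(M).$$
Note that *Encode* does not depend on these constants. The learner uses the following function.

```
function Get_sets(n)
Draw N_1 examples, ignore their labels, and keep the packets
Discard each channel that received more than ρLb draws
for each remaining channel do
    for each r in {8, 16, ..., b} and each choice of r draws
            from the channel, all of index at most r, do
        Form one equation  s_1 + s_2 z + ... + s_j z^(j-1) = v
            for each chosen packet (a, j, z, v)
        if there is a unique solution (s_1,...,s_r), call it a candidate
    endfor
    Confirm each candidate of length b whose polynomial passes through
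        at least Lb/2 distinct points (z,v) given by the draws
        of index b in this channel
endfor
G_0 := the set of monomials occurring in confirmed candidates
return G_0 and, for each candidate, G_0 together with its monomials
endfunction
```

**Lemma 3.1** For all large $n$, *Get_sets* runs in polynomial time and returns polynomially many sets, each of $O(M)$ monomials. With probability at least $1/2$, one of them includes $W_n$.

**Proof** Full blocks are recovered by list decoding of Reed–Solomon codes (compare [21]). The treatment of the last block is in the spirit of tree codes [18]. We divide the argument into four facts.

*Fact 1. The bounds on time and size always hold.*

There are at most $2B\cdot2^{\rho Lb}$ linear systems. This is polynomial in $n$, since $2^b\le(2M)^8$.

Two distinct polynomials of degree less than $b$ share fewer than $b$ points. If a channel had $4\rho$ distinct confirmed candidates, together they would pass through at least
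$$4\rho\cdot\frac{Lb}2-\binom{4\rho}{2}b>2\rho Lb-8\rho^2b=\rho Lb$$
of its drawn points. Such a channel would have been discarded. Hence $|G_0|\le 2B\cdot4\rho\cdot b/8\le16\rho M$. One more candidate adds at most $b/8\le M$ monomials. □

For the analysis, independently mark each drawn $x$ as *genuine* with probability $P(x|n)/(\kappa\mathbf m(x))$. For each pair $(a,j)$ used by *Encode*, a draw is genuine with channel $a$ and index $j$ with probability $w_j/\kappa$. Given which draws are genuine, and given their channels and indices, their components $z$ are independent and uniform in $F$.

*Fact 2. With probability at least $0.99-o(1)$, all of the following hold.*

- (a) No final channel is discarded.
- (b) The final channel of each full block has at least $Lb/2$ genuine draws of index $b$.
- (c) The genuine draws have distinct components $z$.
- (d) If the last block has length $r<b$, then for each $i=1,\dots,r$ its final channel has at least $i$ genuine draws of index greater than $r-i$.

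The expected number of draws in a final channel is at most $N_1\zeta/B=\rho Lb/2$. So (a) fails with probability at most $Be^{-\rho Lb/6}=o(1)$. Each count in (b) has mean $Lb$, so (b) fails with probability at most $Be^{-Lb/8}=o(1)$. Condition (c) fails with probability at most $N_1^2/|F|=o(1)$. The $i$-th count in (d) has mean $Li$. Since $L\ge64$, condition (d) fails with probability at most $\sum_{i\ge1}e^{-8i}<0.01$. □

*Fact 3. If (a), (b) and (c) hold, every full block is a confirmed candidate.*

Any $b$ genuine draws of index $b$ in its final channel give a nonsingular Vandermonde system whose solution is the block. By (b) and (c), this candidate is confirmed. □

*Fact 4. The probability that (a) and (d) hold, but a last block of length $r<b$ is not a candidate, is $o(1)$.*

Condition on which draws are genuine and on their channels and indices, and suppose (d) holds. In the final channel of the block, take the $r$ genuine draws of largest index, breaking ties by order of arrival. Their indices $j_1\le\dots\le j_r\le r$ satisfy $j_i\ge i$, by (d).

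The block solves the corresponding system. Entry $(i,l)$ of its matrix is $z_i^{l-1}$ if $l\le j_i$, and 0 otherwise. In the determinant, the diagonal contributes $\prod_i z_i^{i-1}$, and no other permutation contributes this product. So the determinant is a nonzero polynomial of degree at most $b^2$ in independent uniform elements of $F$. By the Schwartz–Zippel lemma, it vanishes with probability at most $b^2/|F|$. If it does not vanish and (a) holds, the block is a candidate. □

Hence, with probability at least $0.99-o(1)$, the set $G_0$ includes the monomials of all full blocks, and one returned set also includes those of the last block. □

It remains to order the terms. We recall two results about decision lists with monomials in a given set $G$.

- Rivest's greedy algorithm [17] finds such a list consistent with a sample, whenever one exists, in time polynomial in $n$, $|G|$ and the sample size.
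- These lists are linear threshold functions of the monomials in $G$, so their VC dimension is at most $|G|+1$. By [4], for any target and distribution, a sample of size $O((|G|\log(2/\epsilon)+\log(1/\delta))/\epsilon)$ ensures with probability $1-\delta$ that every consistent one has error less than $\epsilon$.

Run *Get_sets* $\lceil\log(4/\epsilon)\rceil$ times, obtaining $J\le n^{O(1)}\log(4/\epsilon)$ sets, and add the constant monomial to each. Except with probability $\epsilon/4$, one of them includes $W_n$. Draw one fresh sample of the size above, with $|G|=O(M)$ and $\delta=\epsilon/(4J)$. Run Rivest's algorithm with each set, and output any consistent list found.

By a union bound over the sets, the total probability of failure is at most $\epsilon/2$. The number of examples is $O(M\epsilon^{-1}\log(2/\epsilon))$. For the finitely many small $n$, we use the set of all monomials instead. This proves

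**Theorem 3.2** For every rational $c>0$, the class $\mathcal D_c$ is simple pac-learnable from $O(n^c\epsilon^{-1}\log(2/\epsilon))$ examples, whatever the number of terms of the target.

## 4 Lower bounds

The idea is that the behavior of a learner on $N$ examples can be computed from $\log N+O(1)$ bits of information about $\mathbf m$, however large its time bound is. The first target on which it fails therefore has a description of about that length.

Li and Vitányi [15] used the low complexity of a first worst-case input in their study of average running time under $\mathbf m$. Here the search itself depends on $\mathbf m$. We make it effective by Chaitin's argument about the first bits of the halting probability [8].

**Lemma 4.1** There is an algorithm with the following property. For all $n$ and $r$ there is an integer $j$, with $0\le j<2^r$, such that on input $(n,r,j)$ the algorithm outputs a rational distribution $q$ on $\{0,1\}^n$ at distance at most $\zeta2^{-r}$ from $\mathbf m$.

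**Proof** The algorithm enumerates $U(\cdot|n)$ until its approximation $U'$ has total mass $Z'>j2^{-r}$, and outputs $q=U'/Z'$. For $j=\lceil2^rZ_n\rceil-1$ it halts, and $Z_n-Z'\le2^{-r}$. Since $\mathbf m\ge(Z'/Z_n)q$ pointwise, the distance is at most $1-Z'/Z_n\le\zeta2^{-r}$. □

**Theorem 4.2** Let $A$ be a learner with a computable time bound that draws at most $N=N(n,t,\epsilon)\ge1$ examples, where $N$ is computable. There is a constant $a$ such that the following holds for every input $(n,t,\epsilon)$. If $A$ $\epsilon$-learns every list of at most $t$ terms whose terms have complexity at most
$$\log N+3\log(t/\epsilon)+a,$$
then it $3\epsilon$-learns every list of at most $t$ terms.

**Proof** Take $r=\lceil\log(\zeta N/\epsilon)\rceil$, and let $j$ and $q$ be given by lemma 4.1. Exchanging $\mathbf m$ and $q$ changes the error of any hypothesis by at most $\epsilon$. It also moves the output distribution of $A$ by at most $\epsilon$.

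Suppose that $A$ does not $3\epsilon$-learn some list $f$ of at most $t$ terms. Then, with examples drawn from $q$,
$$\mathrm{Prob}\big(q(h\ne f)\ge2\epsilon\big)\ge2\epsilon .$$
This property of $f$ is decidable given $n,t,\epsilon$ and $q$. Let $f'$ be the first list of at most $t$ terms that has it. Exchanging the distributions again, we see that $A$ does not $\epsilon$-learn $f'$.

Given $n$, a term of $f'$ is described by self-delimiting codes for $t$ and $1/\epsilon$, followed by the $r$ bits of $j$ and $\lceil\log t\rceil$ bits for its position. The total length is at most
$$2\log(t/\epsilon)+r+\log t+O(1)=\log N+3\log(t/\epsilon)+O(1).$$
For a suitable $a$, this contradicts the hypothesis. □

In particular, let $k(n)=\omega(\log n)$. A polynomial-time learner for $\mathcal D[k]$ would, without any change, $3\epsilon$-learn all decision lists when $t$ and $1/\epsilon$ are polynomially bounded and $n$ is large.

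We now use assumption 2.3 to build formulas that are hard to learn from any fixed source of examples.

**Lemma 4.3** Suppose assumption 2.3 holds, and let $0<\beta<1$ be rational. From every large $n$ one can compute an integer $\lambda$, a rational distribution $\nu$ on $\{0,1\}^n$, and DNF formulas $g_y$, for $y\in\{0,1\}^\lambda$, with these properties.

- (i) Each $g_y$ consists of at most $n^\beta$ monomials that do not depend on $y$, and $O(1)$ others.
- (ii) Let $A$ be a probabilistic algorithm that runs in time polynomial in $n$ and draws at most $M$ examples, and let $\alpha$ be a constant. For all large $n$ and every distribution $q$ on $\{0,1\}^n$, if $y$ is uniform and the examples are drawn from $q$ and labeled by $g_y$, the output $h$ of $A$ satisfies
$$\mathrm{Prob}\big(\nu(h\ne g_y)\le1/4\big)\le n^{-\alpha}.$$

**Proof** We combine three known devices. The first is the tree construction of [12] (see also [2] for pseudorandom functions built from local generators). The second is the encoding of a local predicate as a DNF formula from [9]. The third is to make ill-formed examples useless, as Angluin and Kharitonov [1] do by means of signatures.

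Let $\lambda$ be the largest power of two not exceeding $n^{\beta/4}$. Fix a constant $p$ such that $\lambda^p\ge nM$ for large $n$. Consider the complete $\lambda$-ary tree of depth $p$, and label its root with $y$. If a node has label $y'$, label its children with the $\lambda$ consecutive segments of length $\lambda$ of $\Gamma_\lambda(y')$. For a leaf $u$, let $T_y(u)$ be the first bit of its label.

*Fact 1. Circuits of size polynomial in $\lambda$ have advantage $\lambda^{-\omega(1)}$ in distinguishing the whole table $T_y$ from a uniform table.*

Order the internal nodes by depth. In the $i$-th hybrid, the root and the children of the first $i$ nodes get independent uniform labels, and the other labels are computed as above. The first hybrid gives $T_y$ and the last gives a uniform table. Two consecutive hybrids differ by replacing one output of $\Gamma_\lambda$, on a uniform seed used nowhere else, with a uniform string. There are at most $\lambda^p$ steps, and the rest of each hybrid is computed in polynomial size. The fact follows from the assumption. □

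Regard each output bit of $\Gamma_\lambda$ as a predicate of exactly $d$ input positions, and put $D=d^p$. Tracing $T_y(u)$ back to the root gives positions $\pi_1(u),\dots,\pi_D(u)$, not necessarily distinct, and a predicate $Q_u$, such that for every $y$,
$$T_y(u)=Q_u\big(y_{\pi_1(u)},\dots,y_{\pi_D(u)}\big).$$

*Fact 2. For large $n$ there is a circuit of fan-in two, with at most $\lambda^3$ inputs and gates, that computes from the $p\log\lambda$ bits of $u$ all the bits*
$$\xi_{l,i}=[\pi_l(u)=i]\quad(l\le D,\ i\le\lambda),\qquad\tau_v=Q_u(v)\quad(v\in\{0,1\}^D).$$

The tracing makes $1+d+\dots+d^{p-1}$ look-ups in the table that gives the positions and the predicate of each output bit of $\Gamma_\lambda$. This table has $\lambda^2$ rows of $O(\log\lambda)$ bits, so a look-up takes $O(\lambda^2\log\lambda)$ gates. The bits $\xi_{l,i}$ take $O(\lambda\log\lambda)$ more gates. The bits $\tau_v$ are functions of a constant number of the bits looked up. The total is $O(\lambda^2\log\lambda)$. □

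Assign one of the $n$ variables to each input and gate of this circuit. The other variables are unused. An assignment $x$ is *regular* if each gate has the value dictated by its predecessors. Its input variables then name a leaf $u(x)$.

For each gate, put in $g_y$ the at most four monomials that describe a wrong value of that gate. These do not depend on $y$, and there are at most $4\lambda^3\le n^\beta$ of them. For each $v\in\{0,1\}^D$, add the monomial
$$\tau_v\wedge\bigwedge_{l\le D}\ \bigwedge_{i:\,y_i\ne v_l}\overline{\xi_{l,i}}.\tag{2}$$
This gives (i).

*Fact 3. If $x$ is regular then $g_y(x)=T_y(u(x))$. Otherwise $g_y(x)=1$.*

Some gate monomial is satisfied exactly when $x$ is not regular. Let $x$ be regular and $u=u(x)$. For each $l$, the only $i$ with $\xi_{l,i}=1$ is $\pi_l(u)$. So (2) holds if and only if $Q_u(v)=1$ and $v_l=y_{\pi_l(u)}$ for all $l$. □

Let $x^u$ be the regular assignment for the leaf $u$ whose unused variables are 0. We take $\nu$ uniform on these $\lambda^p$ assignments.

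*Fact 4. Property (ii) holds.*

Suppose it fails for infinitely many $n$. For each of them, by averaging, fix the $M$ unlabeled examples and the coins of $A$ so that the probability over $y$ still exceeds $n^{-\alpha}$.

Consider the circuit that receives a table $T$, labels the fixed examples as in fact 3 with $T$ in place of $T_y$, and runs $A$ within its time bound. It accepts if $h(x^u)\ne T(u)$ for at most a quarter of the leaves. Its size is polynomial in $n$, and hence in $\lambda$. It accepts $T_y$ with probability greater than $n^{-\alpha}$.

Now let $T$ be uniform, and condition on the at most $M$ entries used as labels. This fixes $h$. At least $(1-1/n)\lambda^p$ entries remain independent and uniform, so by Hoeffding's inequality the circuit accepts with probability $e^{-\Omega(\lambda^p)}$. This contradicts fact 1. □

The lemma is proved. □

For a random $y$, the monomials (2) have high complexity. The next proof selects one $y$ whose monomials have complexity at most $c\log n$ and that is hard for all efficient algorithms at once.

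**Theorem 4.4** Suppose assumption 2.3 holds, and let $c,\gamma>0$ be rational. There are constants $\epsilon_0>0$ and $C$ and, for all large $n$, a DNF formula $f_n\in\mathcal D_c$ over $n$ variables, with at most $n^\gamma$ terms and $K(f_n|n)\le c\log n$, such that the following holds.

Let $A$ be any probabilistic algorithm that receives $n$, runs in time polynomial in $n$, and draws at most $N(n)$ examples from $\mathbf m$ labeled by $f_n$. Then for all large $n$ its output satisfies
$$\mathrm{Prob}\big(\mathbf m(h\ne f_n)<\epsilon_0\big)\le C\,\frac{N(n)+1}{n^c}.$$

**Proof** Apply lemma 4.3 with $\beta=\min(c,\gamma,1)/2$. Let $A_1,A_2,\dots$ be an effective list of all probabilistic algorithms with polynomial clocks. Each is made to output the constant 0 if it runs out of time, asks for more than $M$ examples, or does not produce a circuit.

For a rational distribution $q$, let $\sigma_i(y,q)$ be the probability that $A_i$, on examples from $q$ labeled by $g_y$, outputs an $h$ with $\nu(h\ne g_y)\le1/4$. This is a rational number computable from $n,i,y$ and $q$. Define the *rank* of $y$ as the largest $i\in\{0,\dots,n\}$ such that
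$$\sigma_1(y,q),\dots,\sigma_i(y,q)\le1/M.$$
Let $y(q)$ be the first string of maximum rank. It is computable from $n$ and $q$.

*Fact 1. For each fixed $i$, all large $n$ and every $q$, we have $\sigma_i(y(q),q)\le1/M$.*

Apply property (ii) to $A_1,\dots,A_i$ with $\alpha=c+1$. By Markov's inequality, a uniform $y$ has rank less than $i$ with probability at most $iMn^{-c-1}<1$. So the maximum rank is at least $i$. □

Put $r=\lfloor c\log n\rfloor-a$, where $a$ is a positive integer to be chosen. Let $j$ and $q$ be given by lemma 4.1, and define $f_n=g_{y(q)}$. It has at most $n^\beta+O(1)\le n^\gamma$ terms.

*Fact 2. For a suitable constant $a$ and all large $n$, we have $K(f_n|n)\le c\log n$ and $f_n\in\mathcal D_c$.*

Given $n$, a self-delimiting code for $a$ determines $r$. The $r$ bits of $j$ then determine $q$, and hence $f_n$. Naming one of the monomials (2) takes $O(1)$ more bits. So $f_n$ and each of these monomials have complexity at most
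$$c\log n-a+2\log a+O(1),$$
where the last constant does not depend on $a$. Choose $a$ so that this is at most $c\log n$. The gate monomials and the constant monomial are described by their positions, in $\beta\log n+O(1)\le c\log n$ bits. □

*Fact 3. There is a constant $\epsilon_0\in(0,1/4]$ such that $\mathbf m(h\ne f_n)<\epsilon_0$ implies $\nu(h\ne f_n)\le1/4$.*

Since $\nu$ is computable from $n$, there is an integer $\kappa'\ge1$ with $\nu\le\kappa'U\le\kappa'\mathbf m$ for all large $n$. Take $\epsilon_0=1/(4\kappa')$. □

Finally, put $C=\zeta2^{a+1}$, and let $A_i$ be the clocked version of $A$. If $N(n)>M$, the claimed bound exceeds 1. Otherwise $A$ and $A_i$ behave alike at length $n$. Replacing $\mathbf m$ by $q$ as the source of examples, and using facts 1 and 3, we obtain
$$\mathrm{Prob}\big(\mathbf m(h\ne f_n)<\epsilon_0\big)\le\sigma_i(y(q),q)+N(n)\,\zeta2^{-r}\le C\,\frac{N(n)+1}{n^c}.\qquad\square$$

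The obstacle in this theorem is computation time. At most $n^c$ lists $f$ satisfy $K(f|n)\le c\log n$. An algorithm with no time bound can enumerate them until it meets one consistent with its sample. By a union bound, it learns each of them, including $f_n$, to constant error from $O(\log n)$ examples.

We can now put the bounds together. Fix $\epsilon\le\epsilon_0$ and $t=\lceil n^\gamma\rceil$. A learner for $\mathcal D_c$ must succeed on $f_n$ with probability greater than $3/4$, so by theorem 4.4 it needs $\Omega(n^c)$ examples. Theorem 3.2 matches this.

Next, suppose that $\limsup k(n)/\log n=\infty$, and that the DNF formulas in $\mathcal D[k]$ have a learner running in time $(nt/\epsilon)^\alpha$, for an integer $\alpha$. Apply theorem 4.4 with $c=2\alpha+1$ and $\gamma=1$, and run the learner with $t=n$ and $\epsilon=\epsilon_0$. It draws $O(n^{2\alpha})$ examples, so it succeeds on $f_n$ with probability $O(1/n)$. But $f_n\in\mathcal D[k]$ for infinitely many $n$, a contradiction. On the other hand, if $k(n)=O(\log n)$, the algorithm of theorem 3.2 learns $\mathcal D[k]$. We have obtained

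**Theorem 4.5** Suppose assumption 2.3 holds.

1. For all rational $c,\gamma>0$ and every small enough constant $\epsilon$, the number of examples needed to learn $\mathcal D_c$ under $\mathbf m$ in polynomial time is $\Theta(n^c)$. The same is true of the DNF formulas in $\mathcal D_c$ with at most $n^\gamma$ terms.
2. The class $\mathcal D[k]$ is simple pac-learnable if and only if $k(n)=O(\log n)$, and the same is true of its DNF formulas. In particular, unrestricted DNF formulas and decision lists are not simple pac-learnable.

## 5 Conclusions

The algorithms of [14] and [5] obtain the terms of the target from unlabeled examples. Under assumption 2.3, this approach is optimal for $\mathcal D_c$ at small constant error. A large constant times $n^c$ examples suffices, and a small constant times $n^c$ does not, however a polynomial-time algorithm uses the labels. Neither the hard formulas nor the constant in the lower bound depend on the algorithm.

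Some complexity assumption is necessary for theorem 4.5. If $\mathrm P=\mathrm{NP}$, a shortest consistent list can be found in polynomial time, and all decision lists are learnable. We do not know whether one-way functions would suffice. We have also made no attempt to reduce the running time of *Get_sets*, whose exponent depends on $c$ and $U$.

Gaps between the sample sizes of efficient and unrestricted learners were first proved by Decatur, Goldreich and Ron [10]. Further ones are due to Servedio [19] and to Blanc, Koch, Strassle and Tan [3], who obtain sharp gaps from worst-case assumptions. Those results concern Valiant's model or the uniform distribution. The gap shown here, $O(\log n)$ against $\Theta(n^c)$, occurs under the universal distribution, whose samples eventually contain a description of every term of the target.
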